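\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nsim}{N_{\mathrm{sim}}}

\title{Ward's Linkage Finds Significant Clusters\\ in a Single Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Monte Carlo tests for the significance of clustering compare the observed clusters with those found in data simulated from a fitted Gaussian. In high dimensions the sample covariance exaggerates the leading eigenvalue, so tests calibrated with it are regarded as conservative. We show that this reasoning fails for the Significance of Hierarchical Clustering (SHC) procedure, in which the simulated data are clustered by Ward's linkage. For $N$ observations in dimension $p\gg N\log^{19}N$, there is a single Gaussian with one spiked eigenvalue under which the family-wise error rate of SHC tends to one and the number of significant clusters tends to infinity. On the same data, and with the same fitted null, the $p$-value of the 2-means test SigClust tends to one. The simulated data admit a better split than the observed data, but Ward's linkage cannot find it. The failure extends to hard-thresholded eigenvalues and, when the background variances are unequal, to soft-thresholded eigenvalues.

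\section{INTRODUCTION}

A clustering algorithm returns clusters whether or not the population has any. One way to judge its output is to fit a single Gaussian, simulate from the fit, and ask how often the simulated data cluster as strongly as the observed data. \citet{Liu2008} developed this test for 2-means clustering under the name SigClust. \citet{Kimes2014} adapted it to dendrograms. Their procedure, SHC, clusters each simulated dataset with the hierarchical algorithm used on the observed data, and tests nodes from the root downward so as to control the family-wise error rate (FWER). It has since been extended to single-cell count data \citep{Grabski2023}.

The error guarantee for SHC assumes a known covariance matrix. In practice the eigenvalues are estimated, and the effect of doing so has been understood through 2-means. \citet{Huang2013} showed that the best split of a Gaussian population explains the fraction $(2/\pi)\lambda_1/\sum_k\lambda_k$ of its variance. They concluded that thresholding the sample eigenvalues can make SigClust anti-conservative, by underestimating this fraction, whereas the raw sample eigenvalues overestimate it and make the test conservative. \citet{Kimes2014} found SHC to be conservative in simulations and suggested that it inherits this behavior from SigClust.

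A greedy algorithm, however, need not do better on data that admit a better split. We therefore ask whether a fitted null that is conservative for 2-means remains conservative for Ward's linkage. The answer is no, in the strongest sense: under the null hypothesis, the SigClust $p$-value can tend to one while the SHC $p$-value tends to zero. This happens in the spiked null model simulated by \citet{Kimes2014}, and for every growth rate $N=p^a$ with $0<a<1$.

The reason is that Ward's linkage finds a leading principal component only when its variance exceeds, up to logarithmic factors, the Frobenius norm of the remaining covariance. For a unit background this norm is about $\sqrt p$. The sample covariance packs the background into $N-1$ eigenvalues of size $p/N$, which raises the norm to $p/\sqrt N$. A component with variance between these two values is found in the observed data and missed in the simulated data.

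To our knowledge, the level of SHC with estimated eigenvalues has not been analyzed before. The closest theory is that of \citet{Chakravarti2019}, who obtained the null distribution and power of SigClust in fixed dimension. For Ward's linkage, \citet{Kimes2014}, building on \citet{Borysov2014}, studied the separation of two Gaussian components. \citet{Grosswendt2019} studied its approximation ratio for the $k$-means cost, including guarantees for well-separated data. Selective tests \citep{Gao2024,Chen2026} condition on the clustering and address a different hypothesis, the equality of two cluster means.

Section~\ref{sec:background} recalls Ward's linkage and SHC, and Section~\ref{sec:model} specifies the null model. The results are stated in Section~\ref{sec:theory}. Section~\ref{sec:discussion} discusses their scope and a remedy. The proofs are in the Appendix.

\section{WARD'S LINKAGE AND SIGNIFICANCE}\label{sec:background}

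Throughout, $L=\log N$, and $a\ll b$ means $a/b\to0$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Ward's Linkage}

Let $X$ be the $N\times p$ matrix with rows $X_1,\dots,X_N$. For disjoint index sets $A,B$ of sizes $a,b$, define the unit vectors
\[
u_A=\frac{\one_A}{\sqrt a},\qquad
x_{A,B}=\sqrt{\frac{ab}{a+b}}\Big(\frac{\one_A}{a}-\frac{\one_B}{b}\Big).
\]
We call $x_{A,B}$ a \emph{contrast}. The linkage of \citet{Ward1963} is
\[
d(A,B)=\frac{ab}{a+b}\|\bar X_A-\bar X_B\|^2=\|X^Tx_{A,B}\|^2 .
\]
This is half the value used by \citet{Kimes2014}, which affects no $p$-value. Starting from singletons, the algorithm repeatedly merges the pair with the smallest linkage. Ties are broken by a fixed ordering of all pairs of sets.

We identify a node of the dendrogram with its index set $A$, and write $h(A)$ for the linkage at which it is formed. Successive merge heights are nondecreasing. We label them $h_1\ge\dots\ge h_{N-1}$, so that $h_j$ takes $j+1$ clusters to $j$. Since $\{u_A,u_B\}$ and $\{u_{A\cup B},x_{A,B}\}$ are orthonormal bases of the same plane,
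\begin{equation}\label{eq:plane}
u_Au_A^T+u_Bu_B^T=u_{A\cup B}u_{A\cup B}^T+x_{A,B}x_{A,B}^T .
\end{equation}
Consequently the heights within a node add up to its total sum of squares.

\subsection{The SHC Procedure}

Consider a node $A$ with $n$ observations. Let $S_A$ be their sample covariance, with divisor $n-1$ and eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_p$. SHC measures the strength of the split at $A$ by either the linkage $h(A)$ or the 2-means cluster index (CI), the ratio of the within-cluster to the total sum of squares. We have
\[
\mathrm{CI}=1-\frac{R(A)}{n-1},\qquad R(A)=\frac{h(A)}{\tr S_A}\ge1,
\]
where the inequality holds because $\tr S_A$ is the average height within $A$.

The statistic is compared with its values at the roots of $\Nsim$ Ward dendrograms, each built from $n$ independent draws from $\mathcal N(0,\hat\Sigma)$. The \emph{empirical} $p$-value is the fraction of simulated values showing stronger clustering. The \emph{Gaussian fit} $p$-value is the corresponding tail probability of a normal distribution with the mean and variance of the simulated values. A node is rejected if its $p$-value is below $\alpha(n-1)/(N-1)$ and its parent, if any, was rejected. Nodes below a fixed minimum size are not tested. The number of significant clusters, $\hat K$, is one more than the number of rejections.

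The estimates proposed for SHC have the form $\hat\Sigma=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_p)$ with
\begin{equation}\label{eq:est}
\hat\lambda_k=\max(\tilde\lambda_k-\tau,\ \hat\sigma^2).
\end{equation}
We use the definitions of \citet{Huang2013}. The \emph{sample} estimate has $\tau=\hat\sigma=0$. For the other two, $\hat\sigma$ is the median absolute deviation of the $np$ data entries divided by $\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function. The \emph{hard-threshold} estimate has $\tau=0$. The \emph{soft-threshold} estimate chooses $\tau\ge0$ so that $\tr\hat\Sigma=\tr S_A$.

\section{THE NULL MODEL}\label{sec:model}

The observations are independent $\mathcal N(0,\Sigma)$ vectors, so there is one cluster. We let $N\to\infty$, with $p$ and $\Sigma$ depending on $N$, and make two assumptions.
\begin{itemize}
\item[(A1)] For a fixed $w\ge1$, $\Sigma$ has $w$ eigenvalues equal to $v$. Its other $p-w$ eigenvalues, the \emph{background}, are bounded by a constant and have average one.
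\item[(A2)] The spike satisfies
\[
\max\Big\{\sqrt{pL},\ \frac{pL^{3/2}}{N^{13/12}}\Big\}\ \ll\ v\ \ll\ \frac{p}{\sqrt N\,L^{9}}.
\]
\end{itemize}
The null model $\Sigma=\mathrm{diag}(v,\dots,v,1,\dots,1)$ of \citet{Kimes2014} satisfies (A1). A sequence $v$ satisfying (A2) exists whenever $p\gg NL^{19}$. If $N=p^a$ and $v=p^b$, then (A2) reads
\[
\max\{1/2,\ 1-13a/12\}<b<1-a/2,
\]
which is a nonempty range for every $a\in(0,1)$. One example is $p=N^2$ and $v=N^{5/4}$.

Our condition on the estimate \eqref{eq:est} says that it leaves a fixed fraction of the background in the nonzero sample eigenvalues. The sample estimate satisfies it trivially.
\begin{itemize}
\item[(E)] There is an $\epsilon>0$ such that, for each fixed $c>0$, with probability tending to one, $\hat\sigma^2\le1/\epsilon$ and $0\le\tau\le(1-\epsilon)p/n$ at every node of size $n\ge cN$.
\end{itemize}

\section{THEORETICAL DEVELOPMENT}\label{sec:theory}

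We begin with two results about Ward's linkage itself, and then apply them to the test. The first gives conditions under which the top of the dendrogram captures a fixed share of the variation in the leading components.

\begin{theorem}\label{thm:find}
Let the observations be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=\mathrm{diag}(vI_w,\Sigma_0)$, where $w$ is fixed and
$\|\Sigma_0\|_F\sqrt L+\|\Sigma_0\|L^2\ll v$.
For each fixed $k$ there is a $c_k>0$ such that, with probability tending to one, each of the $k$ highest nodes $A$ satisfies
\[
h(A)\ge\tr\Sigma_0+c_kNv\qquad\text{and}\qquad |A|\ge c_kN .
\]
\end{theorem}

The second shows that a component is lost when its variance is small compared with the Frobenius norm. It holds for any covariance and in any dimension. This generality is needed because the fitted covariance is random, and its effective dimension is no larger than the order of the sample size.

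\begin{theorem}\label{thm:miss}
There are absolute constants $C,N_0$ with the following property. Let $N\ge N_0$ observations be drawn independently from $\mathcal N(0,\Sigma)$, where $\|\Sigma\|\le\theta\|\Sigma\|_F$ and $\theta\ge N^{-1/2}$. Then, with probability at least $1-4N^{-2}$,
\[
h_1\le\tr\Sigma+CN\theta^{7/6}L^{3/2}\|\Sigma\|_F .
\]
\end{theorem}

If $\|\Sigma\|=\theta\|\Sigma\|_F$, a split along the first principal component exceeds $\tr\Sigma$ by about $(2/\pi)N\theta\|\Sigma\|_F$. Ward's linkage obtains at most the fraction $C\theta^{1/6}L^{3/2}$ of this excess, which vanishes when $\theta\ll L^{-9}$.

Applying Theorem~\ref{thm:find} to the observed data and Theorem~\ref{thm:miss} to the simulated data gives our main result.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), fix $\alpha\in(0,1)$, and let $2\le\Nsim\le N$. Run SHC with Ward's linkage, using either
\begin{itemize}
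\item[(i)] the 2-means CI and any estimate satisfying (E), or
\item[(ii)] the linkage value and the sample estimate.
\end{itemize}
For both empirical and Gaussian fit $p$-values, $\hat K\to\infty$ in probability. In particular, the FWER tends to one.
\end{theorem}

The next result verifies (E) for the thresholded estimates.

\begin{proposition}\label{prop:est}
Assume (A1) and (A2). The hard-threshold estimate satisfies (E). The soft-threshold estimate satisfies (E) if $\Sigma$ is diagonal and the empirical distribution of the background variances converges to a distribution on $[1/6,\infty)$ that is not a point mass.
\end{proposition}

Finally, we show that the failure with the sample estimate is due to the clustering algorithm. If the simulated datasets are split optimally, the error is in the opposite direction.

\begin{theorem}\label{thm:sigclust}
Assume (A1) and (A2). Test any split of the $N$ observations into two groups, possibly chosen from the data, by comparing its CI with the optimal 2-means CIs of datasets simulated from the sample estimate. The resulting empirical SigClust $p$-value tends to one in probability.
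\end{theorem}

\section{DISCUSSION}\label{sec:discussion}

Using the same algorithm on observed and simulated data gives an exact test when the covariance is known. When it is estimated, the algorithm may behave quite differently on the two. For Ward's linkage, a good estimate of $\lambda_1/\tr\Sigma$ is not enough. In the example $p=N^2$, $v=N^{5/4}$, the sample covariance estimates both $\lambda_1$ and $\tr\Sigma$ with vanishing relative error, and SHC still reports a diverging number of clusters.

The rotation tests of \citet{Langsrud2005} give a remedy at the root. Replace each simulated dataset by $OX$, where $O$ is uniform on the orthogonal matrices that fix $\one$. Under a single Gaussian, $X$ and these copies are exchangeable. If $m$ copies cluster at least as strongly as $X$, then $(1+m)/(1+\Nsim)$ is a valid $p$-value for every covariance and linkage, and hence $P(\hat K>1)\le\alpha$. The copies retain the sample spectrum, whereas simulation from the sample estimate adds sampling noise a second time.

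Our results have three limitations. They are asymptotic, the exponents in (A2) are not optimized, and we do not determine the sample size at which the inflation becomes visible. In particular, they do not conflict with the null simulations of \citet{Kimes2014}, where $p/\sqrt N$ exceeds $\sqrt p$ by a factor below five. They also do not cover soft thresholding with exactly equal background variances, which is the combination used in those simulations. Lastly, we leave open whether SHC has the correct level for spikes above $p/\sqrt N$.

\section*{APPENDIX: PROOFS}

We use Gaussian concentration for Lipschitz functions, together with the following consequence of Lemma~1 of \citet{Laurent2000}. If $Y\sim\mathcal N(0,\Sigma)$ and $y>0$, then
\begin{equation}\label{eq:LM}
P\big(\,|\|Y\|^2-\tr\Sigma|>2\|\Sigma\|_F\sqrt y+2\|\Sigma\|y\,\big)\le2e^{-y}.
\end{equation}
The first lemma is a standard restricted isometry estimate.

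\begin{lemma}\label{lem:rip}
Let $X$ have $N\ge2$ independent $\mathcal N(0,\Sigma)$ rows, and let $W=XX^T-(\tr\Sigma)I$. For a suitable absolute constant $C_0\ge 1$, put
\[
\rho(k)=C_0\big(\|\Sigma\|_F\sqrt{kL}+\|\Sigma\|kL\big).
\]
With probability at least $1-N^{-2}$, for all $k$, every principal submatrix of $W$ of order at most $k$ has norm at most $\rho(k)$. On this event, every contrast satisfies $|x_{A,B}^TWx_{A,B}|\le18\rho(\min(a,b))$.
\end{lemma}

\begin{proof}
For a unit vector $x$, we have $X^Tx\sim\mathcal N(0,\Sigma)$. The norm of a symmetric matrix of order $k$ is at most twice the maximum absolute value of its quadratic form on a $1/4$-net of the sphere, and such a net needs at most $9^k$ points. Apply \eqref{eq:LM} with $y=CkL$, and take a union bound over the net, the at most $N^k$ supports, and $k$.

For the last claim, suppose $b\le a$. Cut $A$ into at most $2a/b$ pieces of size at most $b$. The restriction of $x_{A,B}$ to each piece has norm at most $b/a$, and its restriction to $B$ has norm at most one. These norms sum to at most $3$. Expanding the quadratic form gives the bound $9\rho(2b)\le18\rho(b)$.
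\end{proof}

\subsection*{Proof of Theorem~\ref{thm:find}}

Put $t=\tr\Sigma_0$ and write
\begin{equation}\label{eq:gram}
XX^T=tI+vGG^T+W,
\end{equation}
where $G$ has independent rows $g_i\sim\mathcal N(0,I_w)$, and $W,\rho$ are as in Lemma~\ref{lem:rip} for $\Sigma_0$. The hypothesis gives
\begin{equation}\label{eq:small}
\sum_{j=1}^N\rho(N/j)\le CN\big(\|\Sigma_0\|_F\sqrt L+\|\Sigma_0\|L^2\big)=o(Nv).
\end{equation}
In particular, $N\rho(1)$ and $\rho(N)$ are $o(Nv)$.

Fix $k+1$ unit balls in $\mathbb R^w$ whose centers are more than $4$ apart. With probability tending to one, the conclusion of Lemma~\ref{lem:rip} holds, $\sum_i(1+\|g_i\|^2)^2\le CN$, and each ball contains at least $qN$ of the $g_i$, where $q>0$ is a constant. We work on this event and put $y_j=(h_j-t)/v$.

We first bound the lower merges. Consider the stage with $j+1\ge4$ clusters, and give a cluster $A$ the weight $m_A=|A|(1+\|\bar g_A\|^2)^2$. By Jensen's inequality the weights sum to at most $CN$. Hence at least half of the clusters have $m_A\le CN/j$. The inverse stereographic projection $\psi$ from $\mathbb R^w$ to the unit $w$-sphere satisfies
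\[
\|\psi(g)-\psi(g')\|^2=\frac{4\|g-g'\|^2}{(1+\|g\|^2)(1+\|g'\|^2)}.
\]
By a volume bound, two of these clusters satisfy $\|\psi(\bar g_A)-\psi(\bar g_B)\|\le Cj^{-1/w}$. Since $ab/(a+b)\le\sqrt{ab}$,
\[
\|G^Tx_{A,B}\|^2\le Cj^{-2/w}\sqrt{m_Am_B}\le CNj^{-1-2/w}.
\]
Both clusters have size at most $CN/j$, and $h_j\le d(A,B)$. Thus $y_j\le CNj^{-1-2/w}+C\rho(N/j)/v$. By \eqref{eq:small},
\begin{equation}\label{eq:tail}
\sum_{j\ge m}y_j\le CNm^{-2/w}+o(N)\qquad(m\ge3).
\end{equation}

Next consider the stage with $k$ clusters. Summing \eqref{eq:plane} over the merges made so far gives
\[
\sum_{j\ge k}y_j=\sum_A\sum_{i\in A}\|g_i-\bar g_A\|^2+\frac1v\Big(\tr W-\sum_Au_A^TWu_A\Big),
\]
where $A$ ranges over the $k$ clusters. The last term has absolute value at most $(N\rho(1)+k\rho(N))/v=o(N)$. One of the $k+1$ balls is at distance at least one from all $k$ means $\bar g_A$, so the first term is at least $qN$.

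Choose a fixed $m>\max(k,2)$ for which $Cm^{-2/w}\le q/3$ in \eqref{eq:tail}. For large $N$,
\[
(m-k)y_k\ge\sum_{k\le j<m}y_j\ge qN/2,
\]
which proves the bound on the heights. If $A$ is one of the $k$ highest nodes, then \eqref{eq:gram} and the Cauchy--Schwarz inequality give
\[
y_k\le\sum_{i\in A}\|g_i\|^2+\rho(N)/v\le C\sqrt{|A|N}+o(N).
\]
This proves the bound on $|A|$, after decreasing $c_k$. \qed

\subsection*{Proof of Theorem~\ref{thm:miss}}

We cut the dendrogram into its maximal small clusters. Lemmas~\ref{lem:pair} and~\ref{lem:few} show that there are few of these, so that there are few ways to assemble them into a root split. Lemmas~\ref{lem:rules} and~\ref{lem:move} show that each such split is very unlikely to have a large linkage, even though the small clusters depend on the data.

We may assume $\Sigma\ne0$. After restricting to its range and rescaling, $\Sigma$ is positive definite and $\|\Sigma\|_F=1$. Put
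\[
W=XX^T-(\tr\Sigma)I,\qquad V=X\Sigma X^T,\qquad \rho(k)=C_0(\sqrt{kL}+\theta kL).
\]
The rows of $X\Sigma^{1/2}$ have covariance $\Sigma^2$, which has trace one, Frobenius norm at most $\theta$, and operator norm at most $\theta^2$. Let $\mathcal G$ be the event that, for all $k$, the principal submatrices of $W$ and $V-I$ of order at most $k$ have norms at most $\rho(k)$ and $\theta\rho(k)$, respectively. Lemma~\ref{lem:rip} gives $P(\mathcal G)\ge1-2N^{-2}$. As $N\theta^2\ge1$, on $\mathcal G$ we have
\[
\|W\|\le2C_0N\theta L,\qquad \|V\|\le\Lambda:=3C_0N\theta^2L .
\]

Set $\eta=\theta^{1/6}$ and $s=\eta^{-4}$. We must bound $h_1-\tr\Sigma$ by $CN\theta\eta L^{3/2}$. The bound on $\|W\|$ already does this unless
\begin{equation}\label{eq:c0}
\eta^2L\le c_0,
\end{equation}
where $c_0\le1$ is a small absolute constant. We assume \eqref{eq:c0}, and choose $c_0$ after all the constants below. We will use
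\[
s\theta=\eta^2,\qquad L^2\le s\le N^{1/3},\qquad N\eta^2\ge N^{5/6},\qquad \rho(s)\le2C_0\sqrt{sL}.
\]
Write $Q(A)=u_A^TWu_A$ and $Z(A,B)=u_A^TWu_B$.

\begin{lemma}\label{lem:pair}
Let $m=\lceil C_1sL\rceil$ for a large absolute constant $C_1$. Outside an event of probability $N^{-2}$, the following holds on $\mathcal G$. Among any $2m$ disjoint nonempty sets of size at most $s$, some two satisfy $Z(A,B)>2$.
\end{lemma}

\begin{proof}
Fix such sets $A_1,\dots,A_m,B_1,\dots,B_m$, and condition on the rows in $\bigcup_iA_i$. The vectors $(Z(A_i,B_j))_{i\le m}$, for $j=1,\dots,m$, are then independent $\mathcal N(0,\Gamma)$, where $\Gamma_{il}=u_{A_i}^TVu_{A_l}$. On $\mathcal G$,
\[
\|\Gamma-I\|\le\theta\rho(ms)\le C\eta^2L\le1/2 .
\]
Suppose $\|\Gamma-I\|\le1/2$ and $\xi\sim\mathcal N(0,\Gamma)$. The variable $\sum_i(\xi_i-2)_+$ has mean at least $cm$ and is a $\sqrt{2m}$-Lipschitz function of a standard Gaussian vector. It therefore vanishes with probability at most $e^{-c'm}$, for an absolute $c'>0$. Hence the probability that $\mathcal G$ holds and all $Z(A_i,B_j)\le2$ is at most $e^{-c'm^2}$. There are at most $N^{2ms}$ choices of the sets, so $C_1=3/c'$ suffices.
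\end{proof}

Call a cluster of the dendrogram, possibly a singleton, a \emph{block} if its size is at most $s$ and its parent has size greater than $s$. The blocks partition the observations.

\begin{lemma}\label{lem:few}
If $\mathcal G$ and the conclusion of Lemma~\ref{lem:pair} hold, the number $K$ of blocks is at most $K_0:=\lceil C_2N\eta^2\sqrt L\rceil$, for an absolute constant $C_2$.
\end{lemma}

\begin{proof}
Let $\tilde h=h-\tr\Sigma$, with $\tilde h=-\infty$ for singletons. For a cluster $B$ with sibling $A$ and parent $B^+=A\cup B$, define $r(B)=Q(B)-\tilde h(B^+)$. By \eqref{eq:plane},
\begin{equation}\label{eq:r}
r(B)=Q(B^+)-Q(A),\qquad Q(B^+)-\tilde h(B^+)=r(A)+r(B).
\end{equation}

\emph{Step 1.} Call $B$ \emph{late} if $|B|\le s$ and $r(B)\le1/2$. We claim that a disjoint family of late clusters has at most $J:=CsL^2\rho(s)$ members. It is enough to count the late clusters that are minimal under inclusion. These are disjoint. The children of such a cluster $B$, if it has any, are not late, so \eqref{eq:r} gives
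\[
\tilde h(B)<Q(B)-1,\qquad \tilde h(B^+)\ge Q(B)-1/2 .
\]
Sort these clusters by the dyadic interval containing $|B|$ and by the interval $[q,q+1/2)$, with $2q$ an integer, containing $Q(B)$. Since $|Q(B)|\le\rho(s)$, there are at most $CL\rho(s)$ classes.

Two members $B,B'$ of a class, of sizes $b,b'$, are both present just before the first merge with $\tilde h\ge q-1/2$. That merge is the cheapest available, so
\[
q-\frac12\le d(B,B')-\tr\Sigma=\frac{b'Q(B)+bQ(B')}{b+b'}-\frac{2\sqrt{bb'}}{b+b'}Z(B,B').
\]
The first fraction is below $q+1/2$ and the coefficient $2\sqrt{bb'}/(b+b')$ exceeds $1/2$. Thus $Z(B,B')\le2$. By Lemma~\ref{lem:pair}, each class has fewer than $2m$ members, which proves the claim.

\emph{Step 2.} There are $K-1$ nodes of size greater than $s$. At each of them, call a smaller child \emph{light} and the other child \emph{heavy}. Let $\mathcal L$ be the set of these light children, and let $\mathcal L_>$ consist of those of size greater than $s$. Lemma~\ref{lem:rip} gives $|r(B)|\le19\rho(|B|)$ for $B\in\mathcal L$.

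Start from the root, or from a member of $\mathcal L_>$, and follow heavy children until a block is reached. Every node of size greater than $s$ lies on exactly one of these paths. On a path from $A$ to a block $A'$, the values of $r$ at the light children sum to $Q(A)-Q(A')\le2\rho(|A|)$, by \eqref{eq:r}. Therefore
\begin{equation}\label{eq:paths}
\sum_{B\in\mathcal L\setminus\mathcal L_>}r(B)\le2\rho(N)+21\sum_{B\in\mathcal L_>}\rho(|B|).
\end{equation}
Distinct nested light children differ in size by a factor of at least two. Those with size in $(2^is,2^{i+1}s]$ are therefore disjoint, and number at most $N/(2^is)$. Summing over $i\ge0$ shows that $|\mathcal L_>|\le2N/s$ and that the right side of \eqref{eq:paths} is at most $C(N\sqrt{L/s}+N\theta L^2)$.

The clusters on the left of \eqref{eq:paths} are blocks. By Step~1, all but $J$ of them have $r>1/2$, and the others have $r\ge-19\rho(s)$. It follows that
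\[
K\le C\big(N\sqrt{L/s}+N\theta L^2+J\rho(s)\big).
\]
The first term is $N\eta^2\sqrt L$. The second is at most $N\eta^2$, by \eqref{eq:c0}. The third is $O(s^2L^3)=O(N^{2/3}L^3)=o(N\eta^2)$.
\end{proof}

Call a rule $\Pi$ that assigns a partition to each dataset \emph{outer consistent} if $\Pi(X')=\Pi(X)$ whenever passing from $X$ to $X'$ preserves the distances within the parts of $\Pi(X)$ and decreases no distance between parts. This weakening of an axiom of \citet{Kleinberg2002} is taken from \citet{Ackerman2010}. The partition into blocks need not have this property, but it is covered by a small family of rules that do.

\begin{lemma}\label{lem:rules}
There is a deterministic family of at most $(2N)^{K_0}$ measurable outer consistent rules such that, whenever $X$ has at most $K_0$ blocks, its partition into blocks equals $\Pi(X)$ for some rule $\Pi$ in the family.
\end{lemma}

\begin{proof}
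Index the rules by sets $I_1\subset\{1,\dots,N\}$ and $I_2\subset\{1,\dots,N-1\}$ with $|I_1|+|I_2|\le K_0$. A rule sets aside the singletons in $I_1$ and runs Ward's algorithm on the rest. After its $j$th merge, it sets aside the new cluster if $j\in I_2$. When fewer than two active clusters remain, it returns all clusters, whether active or set aside.

If $D(A,B)$ denotes the mean squared distance over $A\times B$, then
\[
\|\bar X_A-\bar X_B\|^2=D(A,B)-\tfrac12D(A,A)-\tfrac12D(B,B).
\]
A change of the permitted kind thus preserves linkages within each output part and decreases no linkage between subsets of different parts. Every merge made by the rule lies within an output part. By induction, the rule makes the same merges after the change, so it is outer consistent.

To obtain the blocks of $X$, list in order the merges of the full algorithm that take place within blocks. Let $I_1$ record the singleton blocks, and let $I_2$ record the positions in the list at which a block is completed. Each listed merge was preferred to all other pairs present at the time, and these include all pairs of clusters in unfinished blocks. The rule therefore reproduces the list.
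\end{proof}

The next proof translates the parts of a partition without changing the partition. Rigid translations of clusters are also used by \citet{Gao2024}. Here we move all parts at once, removing variation along a given contrast and pushing each part outward to compensate.

\begin{lemma}\label{lem:move}
Let $z=C_3N\theta\eta L^{3/2}$ for a large absolute constant $C_3$. Let $\Pi$ be a measurable outer consistent rule. Fix a partition $\mathcal P$ with at most $K_0$ parts, each of size at most $s$, and a unit vector $x$ that is constant on each part and satisfies $\|x\|_\infty\le1/(\eta\sqrt N)$. Then
\[
P\big(\mathcal G,\ \Pi(X)=\mathcal P,\ x^TWx>z\big)\le N^{K_0}e^{-z^2/(112\Lambda)}\,P\big(\Pi(X)=\mathcal P\big).
\]
\end{lemma}

\begin{proof}
For $B\in\mathcal P$, let $\omega_B$ be $\max_{i\in B}|(Vx)_i|$ rounded up to a multiple of $\Lambda/\sqrt N$. On $\mathcal G$ we have $\|Vx\|\le\Lambda$. Hence $\sum_B\omega_B^2\le4\Lambda^2$, and the vector $\omega$ takes at most $N^{K_0}$ values. Fix one value, and let $E$ be the part of the event in question on which $\omega$ takes it. Define
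\[
\delta_B=4\|x\|_\infty\omega_B,\qquad M=\sum_{B\in\mathcal P}\delta_B\one_B\one_B^T-xx^T,\qquad \gamma=\frac z{28\Lambda},
\]
and consider the deterministic linear map $T(X)=X+\gamma MX\Sigma$.

We first show that $T(E)\subset\{\Pi=\mathcal P\}$. Rows of $M$ in the same part are equal, so $T$ translates each part rigidly. Let $i\in A$ and $j\in B$ lie in different parts. Their squared distance changes by a nonnegative term in $\gamma^2$, plus $2\gamma$ times
\[
\delta_A\sum_{l\in A}(V_{li}-V_{lj})+\delta_B\sum_{l\in B}(V_{lj}-V_{li})-(x_i-x_j)\big((Vx)_i-(Vx)_j\big).
\]
On $\mathcal G$, each of the two sums is at least $1-2s\theta\rho(2)\ge1-C\eta^2L\ge1/2$. The displayed expression is therefore at least
$(\delta_A+\delta_B)/2-2\|x\|_\infty(\omega_A+\omega_B)=0$. Outer consistency gives the inclusion.

We next compare the probabilities of $E$ and $T(E)$. The eigenvalues of $T$ are $1+\gamma\mu\lambda$, where $\mu$ and $\lambda$ range over the eigenvalues of $M$ and $\Sigma$. Since $\mu\ge-1$ and $\gamma\theta\le C\eta\sqrt L\le1/2$, they are all at least $1/2$. The inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, gives
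\[
\log\det T\ge\gamma\tr M\tr\Sigma-\gamma^2\|M\|_F^2 .
\]
The density of the data is $f(X)\propto\exp\{-\frac12\tr(X\Sigma^{-1}X^T)\}$. Hence
\begin{equation}\label{eq:ratio}
\log\frac{f(T(X))\det T}{f(X)}\ge-\gamma\tr(MW)-\gamma^2\Big(\|M\|_F^2+\frac12\tr(MVM)\Big).
\end{equation}

On $E$, the Cauchy--Schwarz inequality and $\sum_B|B|^2\le sN$ give
\[
\sum_B\delta_B|B|\,Q(B)\le\rho(s)\sqrt{sN}\,\frac{8\Lambda}{\eta\sqrt N}\le CN\theta\eta L^{3/2}\le z/2,
\]
provided $C_3$ is large. Thus $-\tr(MW)=x^TWx-\sum_B\delta_B|B|Q(B)\ge z/2$. For the quadratic terms in \eqref{eq:ratio}, note that
\[
\sum_B\delta_B^2|B|^2\le\frac{64s^2\Lambda^2}{\eta^2N}\le C\eta^2L\,\Lambda\le\Lambda .
\]
It follows that $\|M\|_F^2\le2+2\Lambda\le4\Lambda$. As $u_B^TVu_B\le1+\theta\rho(s)\le2$, it also follows that
\[
\frac12\tr(MVM)\le x^TVx+\sum_B\delta_B^2|B|^2u_B^TVu_B\le3\Lambda .
\]
The right side of \eqref{eq:ratio} is therefore at least $\gamma z/2-7\Lambda\gamma^2=z^2/(112\Lambda)$ on $E$. A change of variables yields
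\[
P(\Pi(X)=\mathcal P)\ge P(X\in T(E))\ge e^{z^2/(112\Lambda)}P(E).
\]
Summing over the values of $\omega$ completes the proof.
\end{proof}

We now finish the proof of the theorem. If the smaller child of the root has size below $\eta^2N$, then on $\mathcal G$ Lemma~\ref{lem:rip} gives
\[
h_1-\tr\Sigma\le18\rho(\eta^2N)\le CN\theta\eta L .
\]
Otherwise the root contrast $x$ satisfies $\|x\|_\infty\le1/(\eta\sqrt N)$. It is constant on blocks, and $h_1-\tr\Sigma=x^TWx$.

Sum the bound of Lemma~\ref{lem:move} over the rules of Lemma~\ref{lem:rules}, over the partitions $\mathcal P$, and over the at most $2^{K_0}$ admissible root contrasts for each $\mathcal P$. For a fixed rule, the probabilities $P(\Pi(X)=\mathcal P)$ sum to at most one. Hence the probability that $\mathcal G$ holds, $K\le K_0$, both children of the root have size at least $\eta^2N$, and $h_1-\tr\Sigma>z$, is at most
\[
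(4N^2)^{K_0}e^{-z^2/(112\Lambda)}\le\exp\big(CN\eta^2L^{3/2}-cN\eta^2L^2\big)\le N^{-2}
\]
for large $N$. By Lemmas~\ref{lem:pair} and~\ref{lem:few}, $P(\mathcal G,\ K\le K_0)\ge1-3N^{-2}$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Put $\ell=Nv/p$. Assumption (A2) gives
\begin{equation}\label{eq:ell}
N^{-1/12}L^{3/2}\ll\ell\ll N^{1/2}L^{-9},\qquad p\gg NL^{19}.
\end{equation}
The dendrogram and the sample eigenvalues are invariant under rotations of $\mathbb R^p$, so we may use \eqref{eq:gram} with $t=p-w$. Here $\|\Sigma_0\|_F=O(\sqrt p)$ and $\|\Sigma_0\|=O(1)$. Thus Theorem~\ref{thm:find} applies, $\rho(N)=o(p)$, and $\rho(2)=o(v)$.

Fix $k$, and allow constants to depend on it. We work on the event where the conclusions of Lemma~\ref{lem:rip} and Theorem~\ref{thm:find} hold, $\|G\|_F^2\le2wN$, and the bounds in (E) hold with $c=c_k$. Its probability tends to one.

\emph{The observed statistic.} Let $A$ be any set of size $n\ge c_kN$. The nonzero eigenvalues of $(n-1)S_A$ are those of $XX^T$ compressed to the vectors supported on $A$ with zero sum. By \eqref{eq:gram} and Weyl's inequalities, uniformly in $A$,
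\begin{equation}\label{eq:spec}
\tilde\lambda_1\le C(1+\ell)\frac pN,\qquad
\tilde\lambda_j=(1+o(1))\frac pn\quad(w<j<n),\qquad
\tilde\lambda_j=0\quad(j\ge n).
\end{equation}
Also, $\tr S_A$ is the average of $\frac12\|X_i-X_j\|^2$ over distinct pairs in $A$. Hence
\begin{equation}\label{eq:trace}
|\tr S_A-t|\le\frac{v\|G\|_F^2}{n-1}+\rho(2)=O(v).
\end{equation}
If $A$ is one of the $k$ highest nodes, Theorem~\ref{thm:find} now gives
\begin{equation}\label{eq:obs}
h(A)\ge\tr S_A+cp\ell,\qquad R(A)\ge1+c\ell .
\end{equation}

\emph{The simulated statistic.} By \eqref{eq:spec} and (E), at least $n-1$ eigenvalues of $\hat\Sigma$ exceed $\epsilon p/(2n)$. Moreover $\hat\lambda_j\le\tilde\lambda_j+1/\epsilon$ for every $j$. Using $\ell\ll\sqrt N$ and $p\gg N$, we obtain
\[
\tr\hat\Sigma\ge cp,\qquad \frac{cp}{\sqrt N}\le\|\hat\Sigma\|_F\le\frac{Cp}{\sqrt N},\qquad\|\hat\Sigma\|\le C(1+\ell)\frac pN .
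\]
Condition on the observed data. Let $h^*$ and $S^*$ be the root height and sample covariance of one simulated dataset, and let $R^*=h^*/\tr S^*$. Apply Theorem~\ref{thm:miss} with sample size $n$ and $\theta=C(1+\ell)/\sqrt N$, and apply Lemma~\ref{lem:rip} to pairs of simulated observations. With conditional probability $1-O(N^{-2})$,
\[
h^*\le\tr\hat\Sigma+Cp(1+\ell)^{7/6}N^{-1/12}L^{3/2},\qquad
|\tr S^*-\tr\hat\Sigma|\le CpL/\sqrt N .
\]
By \eqref{eq:ell}, both error terms are $o(p\ell)$, and the second is also $o(p)$. Since $h^*\ge\tr S^*$, we conclude that
\begin{equation}\label{eq:sim}
|h^*-\tr\hat\Sigma|=o(p\ell),\qquad 1\le R^*\le1+o(\ell),
\end{equation}
with deterministic bounds on the error terms.

\emph{The decision.} As $\Nsim\le N$, with probability tending to one \eqref{eq:sim} holds for every simulation at each of the $k$ nodes. Compare it with \eqref{eq:obs}, using $\tr\hat\Sigma=\tr S_A$ in case~(ii). At each node, the simulated values lie in an interval below the observed value, and the length of that interval is negligible compared with its distance from the observed value. The empirical $p$-value is therefore zero, and the Gaussian fit $p$-value tends to zero.

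The cutoffs at these nodes are at least $\alpha c_k/2$ for large $N$. The $k$ highest nodes include all their own ancestors, so all of them are rejected. Thus $P(\hat K>k)\to1$ for every fixed $k$. \qed

\subsection*{Proof of Proposition~\ref{prop:est}}

Consider sets $A$ of size $n\ge cN$. The derivation of \eqref{eq:spec} and \eqref{eq:trace} did not use (E), and applies for any fixed $c>0$. By \eqref{eq:gram}, the mean square of the $np$ entries also tends to one, uniformly in $A$. Eventually more than three quarters of the entries lie in $[-3,3]$, so their median absolute deviation is at most $6$. This proves (E) for hard thresholding.

For soft thresholding, let $\nu$ be the limiting distribution of the background variances. It has mean one, since the variances are bounded. Put $F(y)=\int\Phi(y/\sqrt u)\,\nu(du)$. By Hoeffding's inequality and $p\gg L$, at each fixed $y$ the empirical distribution function of the entries in a row converges in probability to $F(y)$, uniformly over the rows. The function $F$ is continuous and strictly increasing, and its distribution is symmetric. Hence $\hat\sigma\to\sigma_*:=F^{-1}(3/4)/q$ uniformly in $A$, where $q=\Phi^{-1}(3/4)$.

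The map $u\mapsto\Phi(q/\sqrt u)$ is strictly convex for $u>q^2/3$, and $q^2/3<1/6$. Jensen's inequality gives $F(q)>3/4$, so $\sigma_*<1$. Choose $0<\epsilon<1-\sigma_*^2$ and put $\tau_0=(1-\epsilon)p/n$. By \eqref{eq:spec}, all $n-1$ nonzero sample eigenvalues exceed $\tau_0$. For large $N$,
\[
\sum_j\max(\tilde\lambda_j-\tau_0,\hat\sigma^2)\le\tr S_A-(n-1)\tau_0+p\hat\sigma^2<\tr S_A .
\]
The sum is nonincreasing in the threshold, so the trace-matching value satisfies $\tau<\tau_0$. \qed

\subsection*{Proof of Theorem~\ref{thm:sigclust}}

We use the notation of the proof of Theorem~\ref{thm:main} at the root, and write $S$ for the sample covariance. For any split into two groups, $R$ is the linkage divided by the trace of the sample covariance.

We first bound the observed value. Let $g\sim\mathcal N(0,I_N)$ and $1\le a<N$. Choose $y$ with $1-\Phi(y)=a/N$, and let $\phi=\Phi'$. For every set $A$ of size $a$,
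\[
\sum_{i\in A}(g_i-\bar g)\le ay+\sum_{i=1}^N(g_i-y)_+-a\bar g,
\]
and the right side has mean $N\phi(y)$. Therefore
\[
E\max_{|A|=a}x_{A,A^c}^Tg\le\frac{\sqrt N\phi(y)}{\sqrt{\Phi(y)(1-\Phi(y))}}\le\sqrt{2N/\pi}.
\]
The last step is the inequality $(2\Phi(y)-1)^2\le1-e^{-y^2}$, which compares the Gaussian measures of a square and its circumscribed disc.

The maximum is a $1$-Lipschitz function of $g$. Gaussian concentration, with a union bound over $a$ and over a $1/N$-net of the unit sphere in $\mathbb R^w$, gives
\[
\max_A\|G^Tx_{A,A^c}\|\le\sqrt{2N/\pi}+C\sqrt L
\]
with probability tending to one. By \eqref{eq:gram}, \eqref{eq:trace} and $\ell\sqrt{L/N}\to0$, every observed split then satisfies
\[
R\le1+\frac2\pi\ell+o(1).
\]

Next, evaluate \eqref{eq:gram} at the centered and normalized first column of $G$. This gives
\[
(N-1)\tilde\lambda_1\ge t+v\big(N-O_P(\sqrt N)\big)-\rho(N)=p\big(1+\ell-o_P(1)\big).
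\]
Split a simulated dataset by the sign of its first coordinate. By the central limit theorem, that coordinate contributes $\tilde\lambda_1(2N/\pi+O_P(\sqrt N))$ to the linkage. The other coordinates are independent of the split. Their contribution has mean $\tr S-\tilde\lambda_1=p(1+o(1))$ and variance at most $2\|S\|_F^2=O(p^2/N)$. Finally, $\tr S^*$ has mean $\tr S$ and variance $2\|S\|_F^2/(N-1)$, so $\tr S^*=p(1+O_P((1+\ell)/N))$. The optimal simulated split therefore has
\[
R^*\ge1+\frac2\pi(1+\ell)-o_P(1).
\]
Hence $P(R^*>R)\to1$. This probability is the expectation of the empirical $p$-value, which consequently tends to one in probability. \qed

\end{document}
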